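# On Greedy Bandit Strategies When the Future Counts More

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandits in which every arm has one of two known payoff distributions and later pulls may be worth more than earlier ones. Macready and Wolpert proved that the greedy strategy is optimal for two Gaussian arms of equal variance, and theorems of Feldman and Rodman cover general distributions with nonincreasing weights. We prove that, for any number of arms, greedy remains optimal when the weights grow by a factor of up to $e^C$ per pull, where $C$ is the Chernoff information of the two distributions. We then determine the phase diagram of the 2-armed Gaussian bandit. If the better arm has smaller or equal variance, greedy is optimal for all nonnegative weights. If it has larger variance, $e^C$ is the exact critical growth rate.

**Contents**

1. Introduction
2. Bandits and growing weights
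3. The payoff of a general strategy
4. The cost of one non-greedy pull
5. When the greedy strategy is optimal
6. Previous analyses of the greedy strategy
7. Discussion and conclusions

## 1 Introduction

The simplest way to play a bandit is to pull, at every step, the arm with the largest expected payoff. This greedy strategy ignores the value of information, so one expects it to fail when the future matters enough. We ask how much the future has to matter.

Macready and Wolpert [1] consider two arms with Gaussian payoffs $N(\mu_1,\sigma_1^2)$ and $N(\mu_2,\sigma_2^2)$, assigned to the arms in an unknown order. Pull $t$ has weight $\gamma_t$. Their main theorem is that greedy is optimal if $\sigma_1=\sigma_2$. They observe that it can fail for unequal variances and growing weights, and they ask for the phase diagram and for the effect of the discounting schedule.

We answer this as follows. Let $\mu_1>\mu_2$, fix any nondegenerate prior, and let $\Gamma=e^C>1$, which is given explicitly in Equation (14).

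| Variances | Weights | The greedy strategy is |
|---|---|---|
| $\sigma_1\le\sigma_2$ | any $\gamma_t\ge0$ | optimal for every horizon |
| $\sigma_1>\sigma_2$ | $\gamma_{t+1}\le\Gamma\gamma_t$ | optimal for every horizon |
| $\sigma_1>\sigma_2$ | $\gamma_t=\gamma^{t-1}$, $\gamma>\Gamma$ | suboptimal for every sufficiently long horizon |

The second row holds well beyond the Gaussian model. We prove it for any two mutually absolutely continuous distributions, any number of arms, and a known or unknown number of good arms.

Section 2 motivates growing weights. Section 3 sets up the model and writes the payoff of any strategy in terms of the costs of its individual pulls. Section 4 computes these costs exactly, and Section 5 deduces the three theorems. Section 6 compares them with earlier work, and Section 7 lists what remains open. Readers who want only the main idea should look at Lemma 3 and Section 5.1.

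## 2 Bandits and growing weights

In optimization, early evaluations mostly serve to locate a good solution, and the late ones are the ones we keep. In the extreme case only the final choice counts. Increasing weights interpolate between that case and the usual undiscounted bandit.

The classical theory does not reach these weights. A nonincreasing sequence is a nonnegative combination of sequences $(1,\dots,1,0,\dots,0)$, so results for uniform weights extend to it at once. An increasing sequence is not such a combination.

Our approach is to compute the effect of one non-greedy pull on each later pull separately. The generating function of these effects is a series with nonnegative coefficients times one scalar factor. That factor depends only on the time at which a good arm first looks worse than it did initially.

## 3 The payoff of a general strategy

### 3.1 Notation

Let $F\ne G$ be mutually absolutely continuous distributions with means $\mu_1,\mu_2$. There are $N\ge2$ arms. Those in an unknown set $\theta\subseteq\{1,\dots,N\}$ pay according to $F$, and the others according to $G$. Payoffs are independent given $\theta$.

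**Definition 1** The prior has the form
$$P(\theta)=\frac{b_{|\theta|}\,x^\theta}{H(x)},\qquad x^\theta=\prod_{i\in\theta}x_i,\qquad H(x)=\sum_\theta b_{|\theta|}x^\theta, \tag{1}$$
where $x\in(0,\infty)^N$ and $b_0,\dots,b_N\ge0$.

If only $b_1$ is nonzero, exactly one arm has law $F$ and its location has an arbitrary positive prior. The model of [1] is this case with $N=2$ and $x=(\mathcal P,1-\mathcal P)$. If only $b_k$ is nonzero, exactly $k$ arms have law $F$. Taking $b\equiv1$ gives independent arms, and taking $x\equiv1$ gives every exchangeable prior. We assume $b_k>0$ for some $0<k<N$, since otherwise all arms are alike and all strategies are equivalent.

There are $m$ pulls, with weights $\gamma_1,\dots,\gamma_m\ge0$. We put $\gamma_t=0$ for $t>m$. At pull $t$ a strategy chooses an arm $g_t$, using the past and possibly randomizing, and receives $p_t$. Then
$$E\sum_t\gamma_tp_t=\mu_2\sum_t\gamma_t+(\mu_1-\mu_2)\sum_t\gamma_tP(g_t\in\theta).$$

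**Definition 2** The *score* of a strategy is $\sum_t\gamma_tP(g_t\in\theta)$. A strategy is *optimal* if it maximizes the score. It is *greedy* if it always pulls an arm with the largest posterior probability of lying in $\theta$.

For $\mu_1>\mu_2$ these words have their usual meanings. The proofs do not use the order of the means.

From now on, $E$ and $P$ without a subscript refer to the reference model in which every arm has law $G$. Let $L_n$ be the likelihood ratio of $F$ to $G$ for $n$ payoffs from one arm, and let $S_n=\log L_n$. A subscript $F$ indicates that the payoffs have law $F$ instead.

### 3.2 Expected payoffs

By Bayes' theorem the posterior keeps the form (1): a pull of arm $j$ multiplies $x_j$ by the likelihood ratio of its payoff. Write $x(t)$ for the state before pull $t$, and put
$$r_j(x)=\sum_{\theta\ni j}b_{|\theta|}x^\theta .$$
Changing measure to the reference model gives
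$$H(x)\cdot\text{score}=E\sum_t\gamma_t\,r_{g_t}(x(t)).$$
Also $r_i-r_j=(x_i-x_j)\sum_{A\not\ni i,j}b_{|A|+1}x^A$, and the sum is positive. A pull is therefore greedy exactly when its $x_j$ is maximal.

In Section 4.2 we fix one greedy strategy for each initial state $x$. Let $v_n(x)=E\,r_{g_{n+1}}(x(n+1))$ under that strategy, so that $0\le v_n\le H$. Define the operator $K\varphi(v)=E\varphi(vL_1)$, and let $K_j$ denote $K$ acting on the coordinate $x_j$.

**Definition 3** For $0<z<1$, put $V(x)=\sum_{n\ge0}v_n(x)z^n$. The *cost* of pulling arm $j$ is the series
$$D_j(x)=V(x)-r_j(x)-zK_jV(x)=\sum_{n\ge0}\delta_{j,n}(x)z^n .$$

Let $J_t=\sum_n\gamma_{t+n}v_n$. Then $J_{m+1}=0$ and
$$J_t-\gamma_tr_j-K_jJ_{t+1}=\sum_n\gamma_{t+n}\delta_{j,n}.$$
Evaluate this at $x(t)$ with $j=g_t$, take expectations, and sum over $t$. The $J$ terms telescope, which gives the following.

**Lemma 1** *For every strategy,*
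$$H(x)\cdot\text{score}=J_1(x)-E\sum_{t=1}^m\sum_{n\ge0}\gamma_{t+n}\,\delta_{g_t,n}(x(t)).$$

## 4 The cost of one non-greedy pull

### 4.1 Ladder times

**Definition 4** Let $\tau=\min\{n\ge1:L_n<1\}$ and $\rho=\min\{n\ge1:L_n\ge1\}$. Terms in which one of these times is infinite count as zero. Put
$$d=E z^\tau,\qquad a=Ez^\rho,\qquad f=E[z^\tau L_\tau]=\sum_{k\ge1}f_kz^k,$$
so that $f_k=P_F(\tau=k)$. Put also
$$K_-\varphi(v)=E[z^\tau\varphi(vL_\tau)],\qquad K_+\varphi(v)=E[z^\rho\varphi(vL_\rho)].$$

Since $E\sqrt{L_1}<1$, we have $L_n\to0$ almost surely. Hence the successive times $0=\tau_0<\tau_1<\cdots$ at which $L_n$ reaches a new strict minimum are all finite. The operator $U=(1-K_-)^{-1}$ has kernel
$$U(v,dw)=\sum_{k\ge0}E[z^{\tau_k};\,vL_{\tau_k}\in dw].$$
This kernel is supported on $w\le v$, and
$$\int U(v,dw)=\frac1{1-d},\qquad\int w\,U(v,dw)=\frac v{1-f}. \tag{2}$$

We use two classical facts, valid for any random walk [2, XVIII.3]. The first is the Wiener–Hopf factorization $1-zK=(1-K_+)(1-K_-)$. On bounded functions it gives
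$$(1-zK)U=1-K_+, \tag{3}$$
and on constants it gives $1-z=(1-a)(1-d)$.

The second is the Spitzer–Baxter identity
$$\sum_{k\ge0}E[z^{\tau_k};S_{\tau_k}\in dy]=\exp_*\Big(\sum_{n\ge1}\frac{z^n}nP(S_n\in dy,\ S_n<0)\Big), \tag{4}$$
where $\exp_*$ is the exponential series for convolution. The same identity holds for the iterates of $\rho$, with $S_n\ge0$ in place of $S_n<0$.

Put $\alpha_n=P(S_n\ge0)$ and $\beta_n=P_F(S_n<0)$. Taking total masses, for $\tau$ under $F$ and for $\rho$ under $G$, we obtain
$$c(z):=\frac{(1-f)(1-d)}{1-z}=\frac{1-f}{1-a}=\exp\sum_{n\ge1}\frac{z^n}n(\alpha_n-\beta_n). \tag{5}$$

### 4.2 The greedy payoff

Draw each arm's payoff sequence in advance and cut it into *blocks* at its times $\tau_k$. The *level* of a block of arm $i$ is the value of $x_i$ at its start. The levels of each arm decrease strictly to zero. Order the pairs (level, arm) by decreasing level, breaking ties by arm number, and play the blocks in that order.

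Equivalently, choose an arm with the largest $x_i$, pull it until $x_i$ falls strictly below its starting value, and repeat. This strategy is greedy, and it is the one used to define $V$.

We first take $b\equiv1$, so that $r_i=x_i\prod_{l\ne i}(1+x_l)$. Put
$$\omega(v)=(1-d)+(1-f)v,\qquad\nu(v)=\frac{(1-f)v}{\omega(v)},\qquad M_l(dv)=\omega(v)U(x_l,dv).$$
By (2), $M_l$ has mass $1+x_l$ and $\int\nu\,dM_l=x_l$.

For $l\ne i$, let $T_l=T_l(v,i)$ be the total length of the blocks of arm $l$ that precede $(v,i)$. Over a block of arm $l$ that starts at $n=\tau_k$ with level $w$, the quantity $z^n(1+x_lL_n)$ falls by $z^{\tau_k}\omega(w)$ in conditional expectation. This quantity tends to zero as $n\to\infty$. Summing over the blocks that follow $(v,i)$ therefore gives
$$\varphi_l(v,i):=E[z^{T_l}(1+x_lL_{T_l})]=M_l\{w:(w,l)\text{ follows }(v,i)\}.$$

Within a block of level $v$, the expected discounted sum of the values of $x_i$ is
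$$vE\sum_{n<\tau}z^nL_n=v\sum_{n\ge0}z^nP_F(\tau>n)=\frac{v(1-f)}{1-z}.$$
The block of arm $i$ that starts at $\tau_k$ is played after $\tau_k+\sum_{l\ne i}T_l$ pulls in all. Since the arms are independent,
$$V=\sum_i\int U(x_i,dv)\frac{v(1-f)}{1-z}\prod_{l\ne i}\varphi_l(v,i)=\frac1{1-z}\int\nu\big(\max_lw_l\big)\prod_lM_l(dw_l). \tag{6}$$

Now subtract $r_j/(1-z)$, using $r_j=\int\nu(w_j)\prod_lM_l(dw_l)$. Split the integral according to which pair $(w_i,i)$ comes first. The part with $i=j$ vanishes. In the other parts use
$$(\nu(v)-\nu(w))\,\omega(v)\omega(w)=(1-f)(1-d)(v-w).$$
The result is
$$V=\frac{r_j}{1-z}+c\sum_{i\ne j}\int U(x_i,dv)\prod_{l\ne i,j}\varphi_l(v,i)\int U(x_j,dw)(v-w)^+. \tag{7}$$

To pass to general $b$, replace $x$ by $\xi x$ with $\xi>0$. This does not change the order of the blocks. Thus $V$ and $r_j$ become polynomials in $\xi$, and their $\xi^k$ coefficients are the $V$ and $r_j$ of the model with $b_k=1$ and all other $b$'s zero.

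In the last term of (7), rescale $v$ and $w$ by $\xi$. This produces one factor of $\xi$ and turns $\varphi_l$ into $Ez^{T_l}+\xi E[z^{T_l}x_lL_{T_l}]$. We compare coefficients of $\xi^k$, multiply by $b_k$, and sum over $k$. Define
$$W_j(dv)=\sum_{i\ne j}U(x_i,dv)\sum_{k=1}^{N-1}b_k\,[\xi^{k-1}]\prod_{l\ne i,j}\Big(Ez^{T_l}+\xi E[z^{T_l}x_lL_{T_l}]\Big),$$
where $[\xi^{k-1}]$ extracts a coefficient. We have shown:

**Lemma 2** *For every prior (1) and every arm $j$,*
$$V=\frac{r_j}{1-z}+c\int W_j(dv)\int U(x_j,dw)(v-w)^+. \tag{8}$$
*The finite measure $W_j$ does not depend on $x_j$, is supported on $v\le\max_{i\ne j}x_i$, and is a power series in $z$ whose coefficients are nonnegative measures.*

### 4.3 Factoring the cost

Apply $1-zK_j$ to (8). We have $K_jr_j=r_j$, because $r_j$ is linear in $x_j$ and $EL_1=1$. The function $w\mapsto(v-w)^+$ is bounded, so (3) gives
$$D_j=c\int W_j(dv)\Big((v-x_j)^+-E[z^\rho(v-x_jL_\rho)^+]\Big). \tag{9}$$
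Since $c=(1-f)/(1-a)$, this equals $(1-f)A_j$, where
$$A_j=\int W_j(dv)\left((v-x_j)^++\frac{E\big[z^\rho\{(v-x_j)^+-(v-x_jL_\rho)^+\}\big]}{1-a}\right).$$
The expression in braces is nonnegative because $L_\rho\ge1$. The series $1/(1-a)$ has nonnegative coefficients. If $x_j$ is maximal, the integrand vanishes on the support of $W_j$. This proves the central lemma.

**Lemma 3** *We have $D_j=(1-f)A_j$, where $A_j=\sum_nA_{j,n}(x)z^n$ has nonnegative coefficients and vanishes whenever $j$ is a greedy choice.*

By Lemma 1, every greedy strategy therefore has score $J_1(x)/H(x)$, however it breaks ties.

## 5 When the greedy strategy is optimal

### 5.1 General distributions and any number of arms

Put $\eta_t=\gamma_t-\sum_{k\ge1}f_k\gamma_{t+k}$. By Lemma 3,
$$\sum_n\gamma_{t+n}\delta_{j,n}=\sum_n\eta_{t+n}A_{j,n}.$$
If every $\eta_t\ge0$, Lemma 1 shows that no strategy scores more than $J_1(x)/H(x)$.

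**Definition 5** Let $\Gamma=1/\min_{0\le\lambda\le1}EL_1^\lambda$. Thus $C=\log\Gamma$ is the Chernoff information of $F$ and $G$, and $\Gamma>1$.

At the minimizing $\lambda$, the process $\Gamma^nL_n^\lambda$ is a nonnegative martingale of mean one. Since $L_\tau<1$, optional stopping and Fatou's lemma give
$$\sum_kf_k\Gamma^k=E[\Gamma^\tau L_\tau]\le E[\Gamma^\tau L_\tau^\lambda]\le1 .$$
So if $\gamma_{t+1}\le\Gamma\gamma_t$ for all $t$, then $\eta_t\ge\gamma_t(1-\sum_kf_k\Gamma^k)\ge0$. This establishes our first theorem.

**Theorem 1** *Let $F\ne G$ be mutually absolutely continuous. For any number of arms, any prior (1) and any horizon, every greedy strategy is optimal provided that*
$$\gamma_t\ge\sum_{k\ge1}P_F(\tau=k)\,\gamma_{t+k}\qquad\text{for all }t.$$
*In particular, it is optimal whenever $\gamma_{t+1}\le\Gamma\gamma_t$ for all $t$.*

### 5.2 Two Gaussian arms with $\sigma_1\le\sigma_2$

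For the rest of Section 5 we work in the model of [1]. Thus $N=2$, $b=(0,1,0)$, $F=N(\mu_1,\sigma_1^2)$ and $G=N(\mu_2,\sigma_2^2)$. Here $W_2=U(x_1,\cdot)$ and $W_1=U(x_2,\cdot)$. We shall show that when $\sigma_1\le\sigma_2$, the series $D_j$ itself has nonnegative coefficients.

#### 5.2.1 Reduction to two properties

Let $U_j$ denote $U$ acting on $x_j$. Substituting $(v-w)^+=v-\min(v,w)$ into (8) and using (2) gives
$$V=\frac{x_1+x_2}{1-z}-c\,U_1U_2\min(x_1,x_2).$$
By symmetry we may take $x_1\ge x_2$, so that $D_1=0$. The operators $K_j$ and $U_j$ are multiplicative convolutions and so commute. Hence
$$D_2=D_2-D_1=x_1-x_2+z\,c\,U_1U_2h, \tag{10}$$
where
$$h(x_1,x_2)=E\min(x_1,x_2L_1)-E\min(x_1L_1,x_2).$$

Write $h=\sqrt{x_1x_2}\,\tilde h(s)$ with $s=\log(x_1/x_2)$. The function $\tilde h$ is odd and bounded. Let
$$\kappa_n(dy)=e^{y/2}P(S_n\in dy,\ S_n<0),$$
and let $\check\kappa_n$ be its reflection in the origin. Multiplication by $e^{y/2}$ respects convolution, so (4) gives
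$$U_1U_2h=\sqrt{x_1x_2}\int\tilde h(s+y)\,u(dy),\qquad u=\exp_*\Big(\sum_{n\ge1}\frac{z^n}n(\kappa_n+\check\kappa_n)\Big). \tag{11}$$

We claim that the following two properties suffice.

- **(A)** Each $\kappa_n$ has a nondecreasing density on $(-\infty,0)$.
- **(B)** $\tilde h\ge0$ on $[0,\infty)$, and $\alpha_n\ge\beta_n$ for every $n$.

Call a finite measure *symmetric unimodal* if it is a nonnegative mixture of uniform distributions on intervals $[-w,w]$, with $w=0$ allowed. This class is closed under convolution (Wintner's theorem), since the convolution of two centred uniform densities is a centred trapezoid. By (A), each $\kappa_n+\check\kappa_n$ is symmetric unimodal. So is the coefficient of each power of $z$ in $u$.

For $s,w\ge0$, oddness and (B) give
$$\int_{-w}^w\tilde h(s+y)\,dy=\int_{|s-w|}^{s+w}\tilde h(y)\,dy\ge0 .$$
Thus (11) has nonnegative coefficients. By (5) and (B), so does $c$. By (10), so does $D_2$, as claimed.

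#### 5.2.2 Proof of (A)

Because $\sigma_1\le\sigma_2$, the sum $S_n$ is a nonconstant concave polynomial in the $n$ payoffs. Under a nondegenerate Gaussian measure $Q$ on $\mathbb R^n$, its law has no atoms and charges every open subinterval of $(-\infty,s^*)$, where $s^*=\sup S_n\in(0,\infty]$.

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [3] states that for convex sets $A,B$ and $0<\lambda<1$,
$$\Phi^{-1}\big(Q(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(Q(A))+(1-\lambda)\Phi^{-1}(Q(B)).$$
Applying it to the superlevel sets of $S_n$ shows that
$$q_Q(y)=\Phi^{-1}\big(Q(S_n>y)\big)\quad\text{is concave on }(-\infty,s^*). \tag{12}$$
This function is also finite and strictly decreasing there.

Take $Q$ to be the $n$-fold product of the Gaussian proportional to $\sqrt{dF\,dG}$. Then $\kappa_n$ is a constant multiple of the $Q$-law of $S_n$, restricted to $(-\infty,0)$. With $\Sigma=\sigma_1^2+\sigma_2^2$, each coordinate has mean $(\mu_1\sigma_2^2+\mu_2\sigma_1^2)/\Sigma$ and variance $2\sigma_1^2\sigma_2^2/\Sigma$. Writing $\ell=\log(\sigma_2/\sigma_1)$, direct substitution gives
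$$E_QS_1=\ell-\tanh\ell+\frac{(\mu_1-\mu_2)^2}{2\Sigma}\tanh\ell . \tag{13}$$
This formula holds for either order of the variances, and it has the sign of $\ell$. In the present case, $E_QS_n\ge0$.

Let $y_0$ be the $Q$-median of $S_n$, so that $q_Q(y_0)=0$. By (12) there is $B>0$ with $q_Q(y)\le B(y_0-y)$. The variable $q_Q(S_n)$ is standard normal under $Q$. Taking expectations therefore gives $y_0\ge E_QS_n\ge0$.

On $(-\infty,0)$ the function $-q_Q$ is consequently convex and nonpositive. Since $\Phi$ is convex and increasing on $(-\infty,0]$, the distribution function $Q(S_n\le y)=\Phi(-q_Q(y))$ is convex for $y<0$. This is (A).

#### 5.2.3 Proof of (B)

Fix $n$. For $r>0$ put
$$R(r)=E\min(r,L_n)-E\min(rL_n,1).$$
Then $R(0+)=R(\infty)=0$ and $R(1/r)=-R(r)/r$. The function $R$ is continuously differentiable, and with $s=\log r$,
$$R'(r)=P(S_n>s)+P_F(S_n>-s)-1 .$$

If $|s|\ge s^*$, one of the two probabilities vanishes and $R'\le0$. If $|s|<s^*$, then $R'$ has the sign of $q_{G^n}(s)+q_{F^n}(-s)$, which is concave in $s$ by (12). Hence $I=\{r:R'(r)>0\}$ is an interval.

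If $I$ is empty, then $R\equiv0$. Otherwise $R$ is nonpositive to the left of $I$, increasing on $I$, and nonnegative to the right of $I$. In neither case can there be $r'<r$ with $R(r')>0>R(r)$. But if $R(r)<0$ for some $r>1$, then $r'=1/r$ would give such a pair. So $R\ge0$ on $[1,\infty)$.

For $n=1$ this says that $\tilde h\ge0$ on $[0,\infty)$. For every $n$ we have $R(1)=0$, and hence $\alpha_n-\beta_n=R'(1)\ge0$. This is (B).

All the $\delta_{j,n}$ are therefore nonnegative, and Lemma 1 gives our second theorem.

**Theorem 2** *In the 2-armed Gaussian bandit with $\sigma_1\le\sigma_2$, every greedy strategy is optimal for every prior, every horizon and all nonnegative weights. Equivalently, it maximizes the probability of pulling the arm with law $F$ at each individual pull.*

This also solves the problem in which only the last pull counts, whatever the variances. The last pull should be greedy. The score is then the probability of identifying $\theta$ correctly after $m-1$ pulls, and this is unchanged when the names $F$ and $G$ are exchanged. We may therefore apply Theorem 2 with the narrower Gaussian as $F$.

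**Corollary** *If only pull $m$ has positive weight, the following strategy is optimal. On each of the first $m-1$ pulls, choose the arm more likely to have the smaller variance. On the last, choose the arm more likely to have the larger mean. If the variances are equal, play greedily throughout.*

### 5.3 Two Gaussian arms with $\sigma_1>\sigma_2$

Let $\gamma_t=\gamma^{t-1}$ for $t\le m$, with $\gamma>\Gamma$. We find a profitable non-greedy pull near a tie, and then show that greedy play reaches such states.

**The cost near a tie.** Write $c=\sum_nc_nz^n$. Take $x=(r,1)$ with $r>1$ in (9), so that $v$ runs over the values $rL_{\tau_k}\le r$. Both positive parts in (9) are at most $r-1$, and for $k=0$ the first equals $r-1$. Each of the other terms vanishes once $r$ is close enough to 1, because almost surely $L_{\tau_k}<1$ for $k\ge1$, and $L_\rho>1$ on $\{\rho<\infty\}$. Bounded convergence, applied to each coefficient, gives
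$$\lim_{r\downarrow1}\frac{\delta_{2,n}(r,1)}{r-1}=c_n .$$

**A negative partial sum.** The function $\Lambda(\lambda)=\log EL_1^\lambda$ is strictly convex on $[0,1]$ and vanishes at both ends. By (13), $\Lambda'(1/2)=E_QS_1<0$. Its minimizer $\lambda$ therefore lies in $(1/2,1)$.

We use the Bahadur–Rao theorem [4]. If a nonlattice distribution has log moment generating function $\Psi$, finite near a point $\zeta>0$ with $\Psi'(\zeta)=0$, then a sum of $n$ independent copies is nonnegative with probability
$$(1+o(1))\,\frac{e^{n\Psi(\zeta)}}{\zeta\sqrt{2\pi n\Psi''(\zeta)}}.$$
Apply this to $S_1$ under $G$, where $\Psi=\Lambda$, and to $-S_1$ under $F$, where $\Psi(\zeta)=\Lambda(1-\zeta)$. It gives
$$\alpha_n-\beta_n\sim\Big(\frac1\lambda-\frac1{1-\lambda}\Big)\frac{\Gamma^{-n}}{\sqrt{2\pi n\Lambda''(\lambda)}} .$$
The bracket is negative. Hence $\sum_n(\alpha_n-\beta_n)z^n$ converges for $|z|<\Gamma$ and tends to $-\infty$ as $z\uparrow\Gamma$.

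By (5), the function $c(z)/(1-z/\gamma)$ is analytic for $|z|<\Gamma$ and positive on $[0,\Gamma)$. Moreover,
$$z\frac{d}{dz}\log\frac{c(z)}{1-z/\gamma}=\sum_{n\ge1}(\alpha_n-\beta_n)z^n+\frac z{\gamma-z}\longrightarrow-\infty\qquad(z\uparrow\Gamma).$$
So the function decreases somewhere on $(0,\Gamma)$, and one of its Taylor coefficients must be negative. Its $n$th coefficient is $\gamma^{-n}\sum_{k\le n}c_k\gamma^k$. Thus $\sum_{n<m_0}c_n\gamma^n<0$ for some $m_0$.

Let $Y=|\log(x_1/x_2)|$. By the limit above, together with the homogeneity and symmetry of (9), there is $\varepsilon>0$ such that
$$\sum_{n<m_0}\gamma^n\delta_{j,n}(x)<0$$
whenever $0<Y<\varepsilon$ and $j$ is the non-greedy arm.

**Reaching these states.** A greedy pull replaces $Y$ by $|Y+S|$, where $S$ is an independent copy of $S_1$. Here $S_1$ is a strictly convex quadratic in a Gaussian variable. Its minimum $-s_0$ is negative because $EL_1=1$, and it has positive density on $(-s_0,\infty)$.

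Starting from $Y_0$, the value of $Y$ after $n\ge1$ greedy pulls therefore has positive density on $((Y_0-ns_0)^+,\infty)$. For all large $m$, the event $0<Y<\varepsilon$ has positive probability just before pull $m-m_0+1$.

On that event make the non-greedy choice at that pull, and play greedily at all other times. By Lemma 1 this strategy has a strictly larger score than the greedy one. Combining this with Theorems 1 and 2 gives the phase diagram.

**Theorem 3** *Consider the 2-armed Gaussian bandit with $\mu_1>\mu_2$, any fixed prior $0<\mathcal P<1$, and weights $\gamma_t=\gamma^{t-1}$ with $\gamma>0$. The greedy strategy is optimal for every horizon if and only if $\sigma_1\le\sigma_2$ or $\gamma\le\Gamma$, where*
$$\Gamma=\max_{0\le\lambda\le1}\ \frac{\sqrt{(1-\lambda)\sigma_1^2+\lambda\sigma_2^2}}{\sigma_1^{1-\lambda}\sigma_2^{\lambda}}\ \exp\frac{\lambda(1-\lambda)(\mu_1-\mu_2)^2}{2\big((1-\lambda)\sigma_1^2+\lambda\sigma_2^2\big)} . \tag{14}$$
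*In the remaining case it is strictly suboptimal for every sufficiently large horizon.*

Equation (14) is Definition 5 with the Gaussian integral evaluated. For example, means $\pm1$ with $\sigma_1=2$ and $\sigma_2=1$ give $\Gamma\approx1.40$. Each pull may then be worth 40% more than the one before it, and exploration still does not pay.

## 6 Previous analyses of the greedy strategy

The proof in [1] shows that, for $\sigma_1=\sigma_2$, the law of the next posterior does not depend on the arm pulled. It therefore covers all weights, but only in that symmetric case. Theorem 2 extends the conclusion to $\sigma_1\le\sigma_2$, and Theorem 3 shows that for $\mu_1>\mu_2$ no larger region is possible. The equal-variance case lies on a discontinuity: as $\sigma_1\downarrow\sigma_2$ the critical rate tends to $\exp((\mu_1-\mu_2)^2/8\sigma_2^2)$, while at $\sigma_1=\sigma_2$ it is infinite.

For uniform weights, the unequal-variance case left open in [1] was already known. Feldman's theorem [5] applies to general pairs of distributions, and Rodman [6] extended it to many arms. As noted in Section 2, these results also give nonincreasing weights. Banks and Sundaram [7] treat independent arms of two types with geometric discounting, $\gamma<1$. For the priors (1), Theorem 1 raises the admissible ratio $\gamma_{t+1}/\gamma_t$ from 1 to $\Gamma$. This is a strict gain for every pair $F,G$ considered here, and by Theorem 3 the constant cannot be increased in general.

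More recent work changes the objective in other ways. Chen, Lin and Zhang [8] characterize the utility functions of the unweighted total payoff for which greedy is optimal with two arms. Katehakis, Ross and Zhao [9] prove that greedy minimizes the expected time to find an arm that is good with a prescribed probability. Neither paper treats growing weights. For the problem in which only a final choice counts, Castañón [10] proved an index rule optimal under a symmetry condition on the two densities. Our Corollary covers two Gaussian arms without that symmetry.

Several of our tools come from earlier work. Keener [11] used ladder variables and Spitzer series to solve infinite-horizon 2-armed bandits with two states of nature, and his paper is the closest to ours in method. Equation (6) is an instance of Whittle's formula [12] for the value of an index policy, with $\nu$ as the Gittins index. The comparison of mean and median through Ehrhard's inequality in Section 5.2.2 is due to Kwapień [13]. The step that takes us past nonincreasing weights is to read the cost of a pull coefficient by coefficient, through Lemma 3 and Equation (10).

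## 7 Discussion and conclusions

In a bandit with two known payoff distributions, the greedy strategy tolerates exponentially growing weights, up to a rate set by the Chernoff information. For two Gaussian arms, what happens beyond that rate depends only on which arm is noisier. If the better arm has the smaller variance, pulling the favourite is also the best way to learn, and exploration never pays. If it has the larger variance, exploration pays over long horizons exactly when $\gamma>\Gamma$.

Two questions remain open. We have proved Theorem 2 only for two arms, and we do not know whether it holds for one good Gaussian arm among many. Also, when $\sigma_1>\sigma_2$ and $\gamma>\Gamma$, we have improved on the greedy strategy but have not identified the optimal one. The Corollary solves the extreme case in which only the last pull counts.
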